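\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\WW}{\mathbb W}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The singularity of the diffusion model can be factored out\\ exactly on the rectifiable part of the data}
\author{Claude}
\date{Autonomous unpublished manuscript}
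\maketitle

\begin{abstract}
For data on a submanifold, Lu, Wang and Bal showed that the score of a diffusion model has a pole of order $1/t$. Their conditional expectation model (CEM) writes this pole explicitly and leaves the rest to a network. We determine how far this idea can be taken. For any compactly supported data distribution, we compute the infimum, over bounded Lipschitz networks, of the total variation distance between the exact and the modeled backward processes. For score prediction and noise prediction it is the mass of the singular part of the data. For CEM it is the mass of the unrectifiable part, which is what remains after removing everything that has a density on some $C^1$ submanifold. No model with finitely many singular terms $t^{-a}F(X)$, $a\le1$, does better than CEM, even if its coefficients are arbitrary locally bounded functions. The submanifold assumption, in its measure-theoretic form, is therefore necessary as well as sufficient. We also prove a logarithmic lower bound on the score error under early stopping.
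\end{abstract}

\section{Introduction}

A diffusion model produces samples by running a noising process backward in time \cite{DDPM,SGM}. The drift of the backward process contains the score $S(X,t)$, which has to be learned, and convergence guarantees usually assume that it is learned well in $L^2$ \cite{Chen}. For low-dimensional data this assumption is delicate near $t=0$, where the score is unbounded \cite{Pid,DeB}.

Lu, Wang and Bal \cite{LWB} identified the blow-up. If the data have a positive density on a submanifold, and a point $X$ off the submanifold has a unique nearest point $y_X$ on it, then
\begin{equation}\label{pole}
S(X,t)=\frac{X-y_X}{t}\,(1+o(1)),\qquad t\to0 .
\end{equation}
They concluded that the factor $1/t$ should be built into the model, so that the network itself need not be singular. This is their conditional expectation model (CEM).

Two improvements suggest themselves. One could replace the submanifold by an arbitrary low-dimensional set, as has been done in much of the later theory. One could also build further singular terms into the model, in order to treat data for which one pole is not enough. We find the exact limit of the first improvement, and we show that the second gains nothing.

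\medskip
\noindent\textbf{Main contributions.}
(1) We prove that, along almost every path that ends in the unrectifiable part of the data, every finite singular expansion has infinite score error (Theorem~\ref{lower}). No dimension, density bound or doubling property is assumed of the data.
(2) We construct Lipschitz CEM networks that match this bound. This gives the exact optimal accuracy of the backward process for SGM, DDPM and CEM, for every compactly supported distribution (Theorem~\ref{exact}).
(3) We show that the obstruction persists under early stopping, and we quantify it for data of fractional dimension (Corollary~\ref{stop} and Theorem~\ref{rate}).

\medskip
\noindent\textbf{Discussion of related work.}
Refinements of \eqref{pole} start from a smooth support. Zhang et al.\ \cite{Zhang} decompose the score on curved manifolds, and Brosse and Dalalyan \cite{BD} obtain uniform two-term expansions on manifolds with corners. Our main theorem goes in the opposite direction, from an expansion to the geometry. The pointwise limit \eqref{pole} cannot have such a converse, because the posterior mean tends to the nearest point for general supports as well \cite{Wan}. For a fixed stopping time, the score can be approximated on arbitrary sets of low Minkowski dimension \cite{Mu}. We show that sets of equal dimension behave differently once the network has to stay regular as the stopping time tends to zero. Lower bounds based on network bottlenecks, such as \cite{Kim}, explain why predicting the data can be better than predicting the noise. Ours applies to data prediction too, and does not restrict the size of the network.

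The closest positive result concerns denoisers with no time input. Kadkhodaie, Pooladian, Chewi and Simoncelli \cite{Blind} bound their error when the ambient dimension is large compared with the metric entropy of the data and with the logarithm of the noise range. Such denoisers are among our models. We treat the complementary regime of fixed dimension and vanishing noise.

Our proof ends with an application of Preiss's theorem \cite{Preiss}. Several square-function criteria for rectifiability are known. They use Riesz transforms or centers of mass \cite{MV,Villa}, differences of densities \cite{TT}, or distances to flat measures \cite{ATT,Dab}. They either assume density bounds in a given dimension or measure flatness directly. Our hypothesis concerns only the dependence of the score on time, and the dimension, the doubling property and the flatness must all be deduced from it. We borrow the iteration of Campanato \cite{Camp} for the lower bound, and the $L^2$ case of Dorronsoro's estimate \cite{Dor} for the construction.

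\section{Background}

\subsection{SGM, DDPM and CEM}
Throughout, the data distribution $\mu$ is a compactly supported probability measure on $\R^d$, and $T\ge1$. The forward process is $dX_t=-\frac12X_t\,dt+dW_t$ with $X_0\sim\mu$, and $p_t$ is the density of $X_t$. With the sign convention of \cite{LWB},
\[
S(X,t)=-\nabla\log p_t(X)=\frac{X-e^{-t/2}f(X,t)}{1-e^{-t}},\qquad f(X,t)=\E[X_0\mid X_t=X].
\]
Let $\PP$ be the law of this process on $C((0,T];\R^d)$. In the reversed time $T-t$ it is a diffusion with unit noise and drift $X/2-S$. Given a model $S_\theta$, we write $\PP_\theta$ for the law of any weak solution with backward drift $X/2-S_\theta$, started from $p_T$. Our lower bounds hold for every other starting law too.

The three models compared in \cite{LWB} use a network $\cN(X,t)$ as follows:
\[
\text{SGM: } S_\theta=\cN,\qquad
\text{DDPM: } S_\theta=\frac{\cN}{\sqrt{1-e^{-t}}},\qquad
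\text{CEM: } S_\theta=\frac{X-e^{-t/2}\cN}{1-e^{-t}} .
\]
By a \emph{regular network} we mean any bounded Lipschitz map $\cN:\R^d\times[0,T]\to\R^d$. Every feed-forward $\tanh$ network with input $(X,t)$ is one.

\subsection{The rectifiable part of the data}
For $n=0,\dots,d$ let
\[
\cR_n=\Big\{x:\ \lim_{r\to0}r^{-n}\mu(B(x,r))\text{ exists and lies in }(0,\infty)\Big\},\qquad \cR=\cR_0\cup\dots\cup\cR_d .
\]
A finite measure is \emph{$n$-rectifiable} if it is absolutely continuous with respect to the Hausdorff measure $\mathcal H^n$ and is carried by countably many $n$-dimensional $C^1$ submanifolds. By Preiss's theorem and its classical converse, this holds if and only if the limit above is positive and finite almost everywhere \cite{Preiss,Mattila}. Restricting a measure to a Borel set preserves this limit at almost every point of the set. Hence $\mu|_{\cR_n}$ is the $n$-rectifiable part of $\mu$. In particular $\mu|_{\cR_0}$ is the atomic part and $\mu|_{\cR_d}$ is the absolutely continuous part.

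The condition $\mu(\cR)=1$ is the measure-theoretic form of the submanifold assumption. It allows countably many pieces, of different dimensions, with merely integrable densities.

\subsection{Score error and the backward process}
The score error along a path is
\[
V(S_\theta)=\int_0^T|S(X_t,t)-S_\theta(X_t,t)|^2\,dt .
\]
Its mean under $\PP$ is the usual $L^2$ score error. The next lemma relates it to the distance $\TV(\QQ,\QQ')=\sup_A|\QQ(A)-\QQ'(A)|$. It is standard (see \cite[Chapter 7]{LS}), and a proof is included in Appendix~\ref{app:drift}.

\begin{lemma}\label{drift}
Let $\QQ,\QQ'$ be laws of backward diffusions with unit noise and Borel drifts $b,b'$. Assume that both drifts are square integrable on every $[\delta,T]$, $\delta>0$, along every continuous path. Put $V=\int_0^T|b-b'|^2dt$.
\begin{itemize}
\item[(i)] The restrictions of $\QQ$ and $\QQ'$ to $\{V=\infty\}$ are mutually singular. In particular, $\QQ\ll\QQ'$ implies $\QQ(V<\infty)=1$.
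\item[(ii)] Suppose that the laws agree at time $T$, and that the drifts are continuous and are Lipschitz in space uniformly on every $[\delta,T]$. Then $\TV(\QQ,\QQ')\le\QQ(V>\eps)+\sqrt\eps+\eps/2$ for all $\eps>0$. The same holds with $(0,T]$ replaced by $[\delta,T]$.
\end{itemize}
\end{lemma}

\section{The limits of singular parameterizations}

We first describe the models to which the lower bound applies. We then state the results, and we prove them in Section~\ref{sec:proofs}.

\subsection{A lower bound for all finite expansions}

\noindent\textbf{(E) Finite expansion assumption.} There is a finite set $\cA\subset[0,\frac12]$ such that
\begin{equation}\label{expansion}
S_\theta(X,t)=\sum_{\alpha\in\cA}t^{\alpha-1}F_\alpha(X)+R(X,t).
\end{equation}
Here each $F_\alpha$ is Borel and locally bounded. The remainder $R$ is Borel, and on each bounded set of $X$ it is dominated by a function in $L^2(0,T)$.

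\medskip
Terms with $\alpha>\frac12$ can be put into $R$, and we always take $0,\frac12\in\cA$. With a regular network, all three models satisfy (E). SGM consists of a remainder only, DDPM has $F_0=0$ and $F_{1/2}=\cN(\cdot,0)$, and CEM has $F_0(X)=X-\cN(X,0)$. Sums of such models also satisfy (E). So does $c_1(t)X+c_2(t)\cN(X,t)$ whenever $tc_1(t)$ and $tc_2(t)$ are smooth functions of $\sqrt t$.

\begin{theorem}[Necessity of rectifiability]\label{lower}
Let $S_\theta$ satisfy (E). Then $V(S_\theta)=\infty$ holds $\PP$-almost surely on $\{X_0\notin\cR\}$, and
\[
\TV(\PP,\PP_\theta)\ge1-\mu(\cR).
\]
If $F_0=0$, both statements hold with $\cR_d$ in place of $\cR$.
\end{theorem}

In particular, if one model of the form \eqref{expansion} has finite $L^2$ score error, however large, then $\mu$ is a sum of rectifiable measures.

\begin{remark}\label{sharp}
The restriction on $R$ cannot be relaxed by any power of $t$. For every $\mu$, Jensen's inequality gives $\E|S(X_t,t)|^4\le Ct^{-2}$. The truncation $R=S\,\mathbf 1\{|S|\le t^{-1/2-\eps}\}$ therefore satisfies $\E|S-R|^2\le Ct^{-1+2\eps}$, which is integrable. Thus the theorem concerns regularity in time. A network that takes $\log t$ as an input need not satisfy (E).
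\end{remark}

\subsection{Optimality of the conditional expectation model}

\begin{theorem}[Exact accuracy of the three models]\label{exact}
With the infima taken over regular networks,
\[
\inf_{\rm SGM}\TV(\PP,\PP_\theta)=\inf_{\rm DDPM}\TV(\PP,\PP_\theta)=1-\mu(\cR_d),
\qquad
\inf_{\rm CEM}\TV(\PP,\PP_\theta)=1-\mu(\cR).
\]
Consequently, for every $\mu$, CEM is optimal among all models that satisfy (E).
\end{theorem}

The advantage of CEM is exactly the mass that has a density on submanifolds of positive codimension.

\begin{remark}
Both theorems concern the score error and the law of the whole backward trajectory. We claim no lower bound for the law of the last sample alone, since different drifts can have the same terminal law.
\end{remark}

\subsection{Early stopping}
In practice sampling stops at a time $t_1>0$, and the network may depend on $t_1$. Let $D(L,t_1)$ be the infimum of the total variation distance on $[t_1,T]$, over CEM networks whose supremum and Lipschitz constant are at most $L$.

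\begin{corollary}\label{stop}
$\displaystyle\lim_{L\to\infty}\lim_{t_1\to0}D(L,t_1)=1-\mu(\cR)$.
\end{corollary}

The next bound uses only scales above $\sqrt{t_1}$, so it also applies to finite data sets.

\begin{theorem}[Data of fractional dimension]\label{rate}
Let $\mu$ be supported in the closed unit ball, and let $0<t_1<1$. Suppose that, for some noninteger $s>0$ and some $K\ge1$,
\[
K^{-1}r^s\le\mu(B(x,r))\le Kr^s\qquad(x\in\operatorname{supp}\mu,\ \sqrt{t_1}\le r\le1).
\]
Let $S_\theta$ be a CEM whose network is Borel and satisfies $|\cN(X,t)-\cN(X,t')|\le L|t-t'|$, with $L\ge1$. Then
\[
\int_{t_1}^T\E|S-S_\theta|^2(X_t,t)\,dt\ \ge\ c\log\frac1{L^2t_1}-C .
\]
If $L^2t_1\le c$, the excess training loss with the weight of \cite{LWB} satisfies
\[
\int_{t_1}^T\frac{\E|f-\cN|^2(X_t,t)}{e^t-1}\,dt\ \ge\ \frac{c}{L^2}.
\]
The constants $c,C>0$ depend only on $d,s,K$.
\end{theorem}

The order $\log(1/t_1)$ is the largest possible for a lower bound, since $\E|S|^2\le d/(1-e^{-t})$. On such data a CEM with fixed $L$ gains at most a constant factor over $S_\theta=0$ as $t_1\to0$.

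\subsection{Proofs}\label{sec:proofs}

We write $B_\rho$ for the ball of radius $\rho$ about the origin, and $[v]=\min(1,|v|)$. The letters $P$ and $Q=I-P$ denote complementary orthogonal projections. We use the following fact twice. If $\pi$ is a probability measure with $\int e^{c|y|^2}d\pi\le K$ for some $c>0$, then
\begin{equation}\label{growth}
\Big|\nabla\log\int e^{z\cdot y}\pi(dy)\Big|\le C(c,K)(1+|z|).
\end{equation}
Indeed, the logarithm is convex and its modulus is at most $C(1+|z|^2)$.

\medskip
\noindent\textbf{Reduction to the heat flow.}
For a measure $\nu$ put
\[
w_\nu(y,t)=t\,\nabla_y\log\int e^{-|y-x'|^2/2t}\,\nu(dx'),\qquad w=w_\mu .
\]
Thus $y+w_\nu(y,t)$ is the posterior mean under Gaussian noise of variance $t$. The heat equation gives
\begin{equation}\label{pde}
2t\,\partial_tw_\nu-2w_\nu=\nabla|w_\nu|^2+t\,\Delta w_\nu .
\end{equation}
For a probability measure $\nu$, let $\WW_\nu$ be the law of a Brownian motion $Y$ with $Y_0\sim\nu$. Its backward drift is $w_\nu/t$. By Girsanov's theorem $\PP$ and $\WW_\mu$ are equivalent on $[0,T]$, so Lemma~\ref{drift}(i) gives $\int_0^T|S+w/t|^2dt<\infty$ almost surely. For a model \eqref{expansion}, put $g_\alpha=-F_\alpha$ and $G(y,t)=\sum_\alpha t^\alpha g_\alpha(y)$. Then, outside a set of paths that is null for both laws,
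\begin{equation}\label{reduction}
V(S_\theta)<\infty\quad\Longleftrightarrow\quad \cE(G):=\int_0^1|w-G|^2(Y_t,t)\,\frac{dt}{t^2}<\infty .
\end{equation}

We begin with the case in which the expansion is exact.

\begin{lemma}\label{rigid}
Let $0<\int e^{-|y|^2/2t_0}\nu(dy)<\infty$. Suppose that $w_\nu(z,t)=\sum_{\alpha\in\cA}t^\alpha w_\alpha(z)$ for all $z$ and for all $t$ in an open subinterval of $(0,t_0)$. Then $w_\alpha=0$ for $\alpha>0$, and $w_0(z)=b-Qz$ for some projection $Q$ and some vector $b=Qb$. The measure $\nu$ is a multiple of Lebesgue measure on $b+\ker Q$.
\end{lemma}

\begin{proof}
For $|\cA|$ distinct positive times the matrix $(t_i^\alpha)$ is invertible. Each $w_\alpha$ is therefore a linear combination of fields $w_\nu(\cdot,t_i)$. So it is a smooth gradient, and it has at most linear growth by \eqref{growth}. Comparing the coefficients of $t^{1+\alpha}$, $t$ and $1$ in \eqref{pde} gives
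\[
\Delta w_\alpha=0\quad(\alpha>0),\qquad \Delta w_0=-\nabla|w_{1/2}|^2,\qquad 2w_0+\nabla|w_0|^2=0 .
\]
By Liouville's theorem $w_\alpha$ is affine for $\alpha>0$. Then $\Delta w_0$ is a polynomial, so $w_0$ is a polynomial, and by its growth it is affine too. Write $w_0=b-Qz$ with $Q$ symmetric. The third equation says that $Q^2=Q$ and $Qb=b$.

Suppose that $\alpha$ is the smallest positive exponent with $w_\alpha\ne0$. Write $w_\alpha=J(z-b)+c$ with $J$ symmetric. The coefficient of $t^\alpha$ in \eqref{pde} gives $(\alpha-1)w_\alpha=\nabla(w_0\cdot w_\alpha)$, that is,
\[
(1-\alpha)J=QJ+JQ,\qquad(1-\alpha)c=Qc .
\]
The linear maps on the right have only integer eigenvalues. Hence $J=0$ and $c=0$, a contradiction. Finally, $w_\nu(\cdot,t)$ determines the Laplace transform of $e^{-|y|^2/2t}\nu$ up to a constant, which identifies $\nu$.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{lower}.}
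The bound on $\TV$ follows from the statement about $V$ by Lemma~\ref{drift}(i), so we prove the latter. Let $\WW_x$ and $\E_x$ refer to Brownian motion started at $x$. By Blumenthal's law, $\WW_x(\cE(G)<\infty)$ is $0$ or $1$. Fix a point $x$ where it is $1$ and where
\begin{equation}\label{lowdens}
\liminf_{r\to0}r^{-d}\mu(B(x,r))>0 .
\end{equation}
Condition \eqref{lowdens} holds $\mu$-almost everywhere, by the differentiation theorem for measures. One more $\mu$-null set is discarded in Step~4. By \eqref{reduction} it suffices to prove that $x\in\cR$, and that $x\in\cR_d$ if $g_0=0$. Constants may depend on $x$.

Put $t=e^{-\tau}$ and $\xi_\tau=(Y_t-x)/\sqrt t$ for $\tau\ge0$. Under $\WW_x$ this is a stationary Ornstein--Uhlenbeck process with standard normal marginals. Its spectral gap is $\frac12$, so functions of $\xi_\tau$ and of $\xi_{\tau'}$ have correlation at most $e^{-|\tau-\tau'|/2}$. Hence, for every bounded interval $I$,
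\begin{equation}\label{mix}
\operatorname{Var}_x\int_I\phi(\xi_\tau,\tau)\,d\tau\le4\int_I\E_x\phi(\xi_\tau,\tau)^2\,d\tau .
\end{equation}
Take $\phi=[(w-G)(Y_t,t)/\sqrt t\,]^2\in[0,1]$. If $\int_0^\infty\E_x\phi\,d\tau$ were infinite, \eqref{mix} and Chebyshev's inequality would give $\int_0^\infty\phi\,d\tau=\infty$ almost surely. This contradicts $\cE(G)<\infty$, so $\int_0^\infty\E_x\phi\,d\tau<\infty$.

Define the rescaled fields
\[
w^r(z,t)=\frac{w(x+rz,r^2t)}r,\qquad g^r_\alpha(z)=r^{2\alpha-1}g_\alpha(x+rz),\qquad G^r=\sum_\alpha t^\alpha g^r_\alpha .
\]
For a compact set $\mathcal K\subset\R^d\times(0,\infty)$, the integral $\iint_{\mathcal K}[w^r-G^r]^2$ is at most a constant times the integral of $\E_x\phi$ over a window of fixed length around $\tau=\log r^{-2}$. With $r_j=2^{-j}$ we obtain
\begin{equation}\label{eta}
\lim_{r\to0}\iint_{\mathcal K}[w^r-G^r]^2\,dz\,dt=0,\qquad\sum_{j\ge0}\iint_{\mathcal K}[w^{r_j}-G^{r_j}]^2\,dz\,dt<\infty .
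\end{equation}
Let $\mu^r$ be the image of $\mu$ under $x'\mapsto(x'-x)/r$, and let $\pi_{r,t}$ be the probability measure proportional to $e^{-|y|^2/2t}\mu^r(dy)$. Finally, put
\[
Z(t)=\int e^{-|x'-x|^2/2t}\mu(dx'),\qquad N(t)=\frac{2tZ'(t)}{Z(t)},\qquad\text{so that}\quad N(r^2t)=\frac1t\int|y|^2\,d\pi_{r,t}.
\]

\smallskip
\noindent\emph{Step 1: blow-ups are flat.}
Consider a sequence of radii $r\to0$ along which $N(r^2)$ is bounded. We claim that there are a subsequence, a projection $Q$ and a vector $b=Qb$ such that
\begin{equation}\label{blow}
\begin{gathered}
G^r(z,1)\to b-Qz\ \text{ for a.e.\ }z,\qquad
\log\int e^{z\cdot y}d\pi_{r,1}\to b\cdot z+\tfrac12|Pz|^2\ \text{ for all }z,\\
N(r^2t)\to\operatorname{rank}P+|b|^2/t\qquad(t=1,2).
\end{gathered}
\end{equation}

The measures $\pi_{r,1}$ have bounded second moments. Pass to a subsequence along which they converge weakly to a probability measure $\pi$, and put $\nu=e^{|y|^2/2}\pi$. For $t<1$ the integrands that define $w^r(z,t)$ in terms of $\pi_{r,1}$ are bounded and continuous. So $w^r\to w_\nu$ on $\R^d\times(0,1)$.

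By \eqref{eta} we may also assume that $w^r-G^r\to0$ almost everywhere on $\R^d\times(0,\infty)$. Call $t$ good if this convergence holds for almost every $z$. Using $|\cA|$ good times in $(0,1)$, we see that each $g^r_\alpha$ converges almost everywhere to a smooth field $w_\alpha$. By continuity, $w_\nu=\sum t^\alpha w_\alpha$ for all $t<1$. Lemma~\ref{rigid} now shows that $G^r(z,t)\to b-Qz$ for almost every $z$ and for \emph{every} $t>0$.

Fix a good time $t_*>2$. The convex functions $t_*\log\int e^{z\cdot y/t_*}d\pi_{r,t_*}$ vanish at $0$, and their gradients $z+w^r(z,t_*)$ converge almost everywhere to $b+Pz$. Monotone maps that are bounded at the vertices of a simplex are bounded on compact subsets of its interior. So these gradients are locally uniformly bounded, and the functions converge locally uniformly to $b\cdot z+\frac12|Pz|^2$. Thus $\pi_{r,t_*}$ converges weakly to the normal law with mean $b$ and covariance $t_*P$.

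For $t<t_*$, the measure $\pi_{r,t}$ is obtained from $\pi_{r,t_*}$ by a decaying Gaussian weight. It therefore converges to the normal law with mean $b$ and covariance $tP$, together with its moments and its Laplace transform. This proves \eqref{blow}.

\smallskip
\noindent\emph{Step 2: the data are doubling at $x$.}
There is $t_0>0$ such that
\begin{equation}\label{up}
t\le t_0,\quad N(t)\le d+1\qquad\Longrightarrow\qquad N(2t)\le d+1 .
\end{equation}
Otherwise Step~1 would give $n+|b|^2\le d+1\le n+|b|^2/2$ with $n\le d$, which is impossible.

Moreover, $N(t)\le d+1$ for some arbitrarily small $t$. If not, then $Z(t)=O(t^{(d+1)/2})$, which contradicts \eqref{lowdens}. Iterating \eqref{up} from these times, we find a point with $N\le d+1$ in every interval $[t,2t]$ with $t\le t_0$. The function $tN(t)$ is nondecreasing, because its derivative is a positive multiple of a variance. So $N\le2(d+1)$ on $(0,t_0]$.

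It follows that $Z(2t)\le CZ(t)$ for $t\le1$. Equivalently, $\int e^{|y|^2/4}d\pi_{r,1}\le C$ for $r\le1$. By \eqref{growth},
\begin{equation}\label{wbound}
|w(y,t)|\le C(\sqrt t+|y-x|)\qquad(y\in\R^d,\ t\le1).
\end{equation}

\smallskip
\noindent\emph{Step 3: the deviations from flatness are square summable.}
We show that there are projections $Q_j$, all of the same rank, such that
\begin{equation}\label{flat}
\sum_j\big(\beta_j^2+\|Q_{j+1}-Q_j\|^2\big)<\infty,\qquad
\beta_j^2:=\int_{B_1}\Big([g_0^{r_j}(z)+Q_jz]^2+\sum_{\alpha>0}[g_\alpha^{r_j}(z)]^2\Big)dz .
\end{equation}
For two sequences indexed by $j$, write $\simeq$ if their difference is square summable in the indicated norm.

By \eqref{wbound}, the fields $w^{r_j}$, $j\ge1$, are uniformly bounded on $B_1\times[1,2]$. By equivalence of norms in finite dimension, there is $c>0$ such that every sum $\sum t^\alpha c_\alpha$ has modulus at least $c\max|c_\alpha|$ on a subinterval of $[1,2]$ of length $c$. Hence, for a large constant $K$, \eqref{eta} shows that the sets $\{z\in B_1:\max_\alpha|g^{r_j}_\alpha(z)|>K\}$ have summable measures. Let $v_{j,\alpha}$ be $0$ on this set and $g_\alpha^{r_j}$ on the rest of $B_1$. These fields are bounded by $K$, and for each fixed $k\ge1$,
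\begin{align}
w^{r_j}&\simeq\sum_\alpha t^\alpha v_{j,\alpha}&&\text{in }L^2(B_1\times[1,2]),\label{approx}\\
v_{j+k,\alpha}(z)&\simeq2^{k(1-2\alpha)}v_{j,\alpha}(2^{-k}z)&&\text{in }L^2(B_1).\label{scale}
\end{align}
The second relation holds because it is an identity for the fields $g_\alpha^{r_j}$.

The field $w^{r_j}$ solves \eqref{pde}. Test this equation against $\chi(t)\zeta(z)$, with $\chi\in C_c^\infty(1,2)$ and $\zeta\in C_c^\infty(B_1;\R^d)$. Move all derivatives onto the test function and substitute \eqref{approx}. The substitution is valid in the quadratic term because both sides of \eqref{approx} are bounded. Distinct powers of $t$ are linearly independent, so $\chi$ can be chosen to isolate any one of them. In $H^{-2}(B_1)$ we obtain, for $\alpha>0$ in $\cA$,
\begin{gather}
\Delta v_{j,\alpha}\simeq0,\qquad\Delta v_{j,0}\simeq-\nabla|v_{j,1/2}|^2,\label{second}\\
2v_{j,0}+\nabla|v_{j,0}|^2\simeq0,\qquad
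2(\alpha-1)v_{j,\alpha}\simeq\sum_{\alpha'+\alpha''=\alpha}\nabla(v_{j,\alpha'}\cdot v_{j,\alpha''}).\label{first}
\end{gather}

Suppose that $\Delta v_{j,\alpha}\simeq0$ for some $\alpha\in\cA$. We claim that the distances $\delta_j$ in $L^2(B_1)$ from $v_{j,\alpha}$ to the affine maps are square summable. The orthogonal complement of the harmonic fields in $L^2(B_1)$ is the closure of $\Delta C_c^\infty(B_1)$, and $\|\zeta\|_{H^2}\le C\|\Delta\zeta\|_{L^2}$. So $v_{j,\alpha}\simeq h_j$ with $h_j$ harmonic. By interior estimates, $h_j$ differs on $B_{2^{-k}}$ from its first-order Taylor polynomial by at most $C_d4^{-k}$ times its distance to the affine maps. Together with \eqref{scale}, this gives
\[
\delta_{j+k}\le C_d2^{-k}\delta_j+\eps_j,\qquad\sum_j\eps_j^2<\infty ,
\]
where $\eps_j$ depends on $k$. Choosing $k$ with $C_d2^{-k}\le\frac12$ proves the claim. In that case $v_{j,\alpha}\simeq J_{j,\alpha}z+c_{j,\alpha}$ in $L^2(B_1)$ with bounded coefficients, and \eqref{scale} gives
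\begin{equation}\label{coef}
J_{j+1,\alpha}\simeq2^{-2\alpha}J_{j,\alpha},\qquad c_{j+1,\alpha}\simeq2^{1-2\alpha}c_{j,\alpha}.
\end{equation}

For $\alpha>0$ the claim applies by \eqref{second}. The first relation in \eqref{coef} is then a contraction, so $J_{j,\alpha}\simeq0$ and $v_{j,\alpha}\simeq c_{j,\alpha}$. In particular $\nabla|v_{j,1/2}|^2\simeq0$, so the claim applies to $\alpha=0$ as well.

Write $c_{j+1,0}=2c_{j,0}+\eps'_j$ with $\eps'_j\simeq0$. Since $c_{j,0}$ is bounded, we have $c_{j,0}=-\sum_{k\ge0}2^{-k-1}\eps'_{j+k}\simeq0$. The first relation in \eqref{first} now gives $J_{j,0}\simeq-J_{j,0}^\top J_{j,0}$. The symmetric matrix $\Sigma_j=J_{j,0}^\top J_{j,0}$ therefore satisfies $\Sigma_j^2\simeq\Sigma_j$. Rounding its eigenvalues to $0$ or $1$ yields a projection $Q_j\simeq-J_{j,0}$, and $Q_{j+1}\simeq Q_j$ by \eqref{coef}.

For $\alpha>0$, the second relation in \eqref{first} reduces to $(1-\alpha-Q_j)c_{j,\alpha}\simeq0$. The inverse of this matrix has norm at most $1/\alpha$, so $c_{j,\alpha}\simeq0$. This proves \eqref{flat}.

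The rank of $Q_j$ is eventually constant, and we change finitely many $Q_j$ to make it constant. Denote it by $d-n$. If $g_0=0$, then \eqref{flat} forces $n=d$.

\smallskip
\noindent\emph{Step 4: cancellation of the linear term.}
For $\sqrt t\in(r_{j+1},r_j]$ put $Q=Q_j$ and $P=I-Q_j$, and define
\[
u(z,\tau)=G^{\sqrt t}(z,1)+Qz,\qquad\bar u(z,\tau)=w^{\sqrt t}(z,1)+Qz,\qquad
\omega(z,\tau)=\int_{B(Pz,2)}[u(\zeta,\tau)]\,d\zeta .
\]
When the arguments are omitted they are $(\xi_\tau,\tau)$. The aim of this step is to show that
\begin{equation}\label{linear}
\int_0^{\tau_1}P\xi\cdot\bar u\,d\tau\quad\text{converges in $\WW_x$-probability as }\tau_1\to\infty .
\end{equation}
The integrand is only linear in the deviation from flatness, so \eqref{flat} does not give absolute convergence.

We first record what \eqref{flat} does give. Rescaling from the radius $r_{j-k}$ shows that
\begin{equation}\label{balls}
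\int_{B_{2^k}}[u(z,\tau)]^2dz\le C2^{k(d+2)}\big(\beta_{j-k}^2+\|Q_j-Q_{j-k}\|^2\big)\qquad(0\le k\le j).
\end{equation}
For $k>j$ the left side is at most $C2^{kd}$. Its integral over $\tau\ge0$ is therefore at most $C(k+1)^22^{k(d+2)}$. Gaussian tails beat this growth, so for every $p\ge0$,
\begin{equation}\label{weighted}
\int_0^\infty\E_x\big((1+|\xi|)^p([u]^2+\omega^2)\big)\,d\tau<\infty .
\end{equation}
We also have $\int|\bar u-u|^2d\tau=\cE(G)$, and $|\bar u|\le C(1+|\xi|)$ by \eqref{wbound}. Separating the cases $|u|\le1$ and $|u|>1$ gives $|\bar u|^2\le2|\bar u-u|^2+C(1+|\xi|)^2[u]^2$. Hence
\begin{equation}\label{square}
\int_0^\infty(|\bar u|^2+|u|^2)\,d\tau<\infty\qquad\WW_x\text{-almost surely}.
\end{equation}

The cancellation comes from averaging over the starting point. Work for a moment under $\WW_\mu$, with $x=Y_0$, and put
\[
M=\xi+w(Y_t,t)/\sqrt t .
\]
By time inversion, $\widetilde B_v=v(Y_{1/v}-Y_0)$ is a Brownian motion independent of $Y_0$. So is $W_\tau=\int_1^{e^\tau}v^{-1/2}d\widetilde B_v$, and $d\xi=-\frac12\xi\,d\tau+dW$. The observed process is $vY_{1/v}=vY_0+\widetilde B_v$, and the conditional mean of $Y_0$ given its past is $Y_t+w(Y_t,t)$, where $t=1/v$. By the innovation theorem \cite[Chapter 7]{LS}, $\overline W=W-\int M\,d\tau$ is a Brownian motion in the filtration of the observations.

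Let $h$ be a locally bounded Borel function of $(Y_t,t)$ alone. Then $\int h\cdot M\,d\tau=\int h\cdot dW-\int h\cdot d\overline W$, and both stochastic integrals have quadratic variation $\int|h|^2d\tau$. Consequently,
\begin{equation}\label{innov}
\int_0^{\tau_1}h\cdot M\,d\tau\quad\text{converges almost surely on }\Big\{\int_0^\infty|h|^2d\tau<\infty\Big\}.
\end{equation}
For a given $h$, this also holds under $\WW_x$ for $\mu$-almost every $x$.

The projection $Q$ depends on $x$, so $h$ cannot involve it. We estimate it from $G$ instead. Let $\psi\in C_c^\infty(B_1)$ have integral $1$, and let $\operatorname{cl}$ be the nearest-point map onto $\overline B_2$. Define
\[
\widehat Q(y,t)=\int\operatorname{cl}\Big(\frac{G(y+\sqrt t\,\zeta,t)}{\sqrt t}\Big)\nabla\psi(\zeta)^\top d\zeta,\qquad
h(y,t)=\frac{w(y,t)-\widehat Q\big(y+G(y,t),t\big)\,G(y,t)}{\sqrt t}.
\]
This $h$ does not depend on $x$. We discard the null set of points $x$ for which \eqref{innov} fails, and return to our fixed $x$.

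Put $H(z)=\widehat Q(x+\sqrt t\,z,t)-Q$. This matrix is uniformly bounded, and integration by parts gives
\[
H(z)=\int\Big(\operatorname{cl}\big(u(\zeta,\tau)-Q\zeta\big)+Q\zeta\Big)\nabla\psi(\zeta-z)^\top d\zeta .
\]
Where $|Q\zeta|\le2$, the vector in the large parentheses has length at most $4[u(\zeta,\tau)]$. Therefore
\[
\|H(z)\|+\|\nabla H(z)\|\le C\omega\qquad\text{whenever }|z-P\xi|\le1 .
\]
Since $Y_t+G(Y_t,t)=x+\sqrt t\,(P\xi+u)$, we have
\[
h=\bar u-Qu+H(P\xi)Q\xi+\rho,\qquad
\rho=\big(H(P\xi+u)-H(P\xi)\big)Q\xi-H(P\xi+u)\,u .
\]
If $|u|\le1$ then $|\rho|\le C(1+|\xi|)\,\omega|u|$. If $|u|>1$ then $|\rho|\le C(|\xi|+|u|)$. By \eqref{weighted} and \eqref{square}, the integrals of $|\rho|^2$, $|\xi||\rho|$ and $|h|^2$ are almost surely finite. As $M=P\xi+\bar u$, we get
\[
P\xi\cdot\bar u=h\cdot M-h\cdot\bar u-\rho\cdot P\xi-P\xi\cdot H(P\xi)Q\xi .
\]
The integral of the first term on the right converges by \eqref{innov}. The next two terms are absolutely integrable. The last term has mean zero at each $\tau$, because $Q\xi$ is centered and independent of $P\xi$. Its second moment is at most $C\,\E_x(|\xi|^4\omega^2)$, so its integral converges in $L^2$ by \eqref{mix} and \eqref{weighted}. This proves \eqref{linear}.

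\smallskip
\noindent\emph{Step 5: the density exists.}
With $v=e^\tau$, let
\[
\Lambda_\tau=\log\int\exp\Big(\widetilde B_v\cdot(x'-x)-\frac v2|x'-x|^2\Big)\mu(dx')=\log Z(t)+\log\int e^{\xi\cdot y}\,d\pi_{\sqrt t,1}.
\]
It\^o's formula gives $d\Lambda=M\cdot dW-\frac12|M|^2d\tau$. Between the times $j\log4$ at which $P$ jumps, it also gives $d(\frac12|P\xi|^2)=P\xi\cdot dW+\frac12(n-|P\xi|^2)\,d\tau$. Subtracting, we find
\[
d\Big(\Lambda-\tfrac12|P\xi|^2+\tfrac n2\tau\Big)=\bar u\cdot dW-\tfrac12|\bar u|^2d\tau-P\xi\cdot\bar u\,d\tau .
\]
All three integrals converge in probability, by \eqref{square} and \eqref{linear}. The jump at time $j\log4$ is $\frac12\xi\cdot(Q_j-Q_{j-1})\xi$. It has mean zero, since the ranks are equal, and variance at most $C\|Q_j-Q_{j-1}\|^2$. The correlations between jumps decay geometrically, so their sum converges in $L^2$. Hence $\Lambda-\frac12|P\xi|^2+\frac n2\tau$ has a finite limit in probability.

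By Step~2, Step~1 applies to every sequence of radii tending to zero. By \eqref{balls} with $k=0$, in \eqref{blow} we must have $b=0$, and the projection there is the limit of the corresponding $Q_j$. It follows that $\log\int e^{z\cdot y}d\pi_{\sqrt t,1}-\frac12|Pz|^2\to0$ for each $z$. The same then holds in probability at $z=\xi_\tau$.

We conclude that the deterministic quantity $\log Z(t)+\frac n2\tau$ converges. That is, $Z(t)\sim c\,t^{n/2}$ with $0<c<\infty$. Karamata's Tauberian theorem \cite[XIII.5]{Feller} states that if the Laplace transform of a measure on $[0,\infty)$ is asymptotic to $c'\lambda^{-\gamma}$ as $\lambda\to\infty$, where $\gamma\ge0$, then the mass of $[0,a]$ is asymptotic to $c'a^\gamma/\Gamma(\gamma+1)$ as $a\to0$. Apply it to the law of $|x'-x|^2$ under $\mu$. It shows that $r^{-n}\mu(B(x,r))$ has a positive finite limit, so $x\in\cR_n$. \qed

\medskip
The construction for Theorem~\ref{exact} rests on the case of a single graph, which is proved in Appendix~\ref{app:graph}.

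\begin{lemma}\label{graph}
There is $\delta_0>0$ with the following property. Let $0\le n\le d$, and let $\varphi:\R^n\to\R^{d-n}$ be compactly supported and $\delta_0$-Lipschitz. Let $\sigma$ be the image of the standard normal law under $\Gamma(a)=(a,\varphi(a))$. Then there is a Lipschitz map $g:\R^d\to\R^d$ such that
\[
\int_0^1|Y_t+w_\sigma(Y_t,t)-g(Y_t)|^2\,\frac{dt}{t^2}<\infty\qquad\WW_\sigma\text{-almost surely}.
\]
If $n=d$, then $g$ is the identity.
\end{lemma}

\noindent\textbf{Proof of Theorem~\ref{exact}.}
The lower bounds are given by Theorem~\ref{lower}. For the upper bounds, fix $\eps>0$. Up to a rigid motion, a $C^1$ submanifold agrees near each of its points with a graph as in Lemma~\ref{graph}. By Preiss's theorem and inner regularity, there are finitely many disjoint compact sets $K_i$ of positive mass with the following properties. Their total mass is at least $\mu(\cR)-\eps$, and each $\mu_i=\mu(\cdot\mid K_i)$ is absolutely continuous with respect to such a graph measure $\sigma_i$.

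We have $\WW_{\mu_i}\ll\WW_\mu$ and $\WW_{\mu_i}\ll\WW_{\sigma_i}$. Two applications of Lemma~\ref{drift}(i) give
\[
\int_0^1|w-w_{\sigma_i}|^2(Y_t,t)\,\frac{dt}{t^2}<\infty\qquad\WW_{\mu_i}\text{-almost surely}.
\]
Using cutoffs with disjoint supports, glue the maps of Lemma~\ref{graph} into one bounded Lipschitz map $g$ that agrees with the $i$-th map near $K_i$. Let $S_g$ be the CEM with the time-independent network $g$. By \eqref{reduction}, $V(S_g)<\infty$ almost surely on $\{X_0\in\bigcup K_i\}$.

Let $\chi_\delta(t)\in[0,1]$ be Lipschitz, equal to $1$ for $t\le\delta$ and to $0$ for $t\ge2\delta$. Let $X^\delta$ be the nearest point to $X$ in $\overline B_{1/\delta}$. Since $f$ is smooth for $t>0$, the network
\[
\cN_\delta(X,t)=\chi_\delta(t)\,g(X)+(1-\chi_\delta(t))\,f(X^\delta,t)
\]
is regular. Along a path that stays in $B_{1/\delta}$, its score error is at most $\int_0^{2\delta}|S-S_g|^2dt$. As $\delta\to0$, this tends to zero almost surely on $\{X_0\in\bigcup K_i\}$. Lemma~\ref{drift}(ii) gives $\limsup_{\delta\to0}\TV\le1-\mu(\cR)+\eps$.

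For SGM and DDPM, compare $\mu|_{\cR_d}$ in the same way with the standard normal law on $\R^d$. This gives $V(0)<\infty$ almost surely on $\{X_0\in\cR_d\}$. The model $S_\theta=(1-\chi_\delta(t))S(X^\delta,t)$ comes from a regular network in both parameterizations, and Lemma~\ref{drift}(ii) gives $\limsup_{\delta\to0}\TV\le1-\mu(\cR_d)$. \qed

\medskip
\noindent\textbf{Proof of Corollary~\ref{stop}.}
Both limits exist by monotonicity, and the upper bound follows from Theorem~\ref{exact}. Fix $L$, and choose nearly optimal networks along a sequence $t_1\to0$. By the Arzel\`a--Ascoli theorem, a subsequence converges locally uniformly to a regular network, with law $\PP_\theta$. By Lemma~\ref{drift}(ii), the corresponding laws converge to $\PP_\theta$ in total variation on every $[\delta,T]$. So $\lim_{t_1\to0}D(L,t_1)$ is at least the distance between $\PP$ and $\PP_\theta$ on $[\delta,T]$. Let $\delta\to0$ and apply Theorem~\ref{lower}. \qed

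\medskip
\noindent\textbf{Proof of Theorem~\ref{rate}.}
We claim that there is $\kappa=\kappa(d,s,K)\ge2$ such that
\begin{equation}\label{window}
\int_{r^2/2}^{r^2}\E\big(|f(X_t,t)-g(X_t)|^2\,\big|\,X_0=x\big)\frac{dt}{t^2}\ge\frac1\kappa
\end{equation}
for all Borel maps $g$, all $x\in\operatorname{supp}\mu$ and all $r\in[\kappa\sqrt{t_1},1/\kappa]$.

Otherwise, take counterexamples $(\mu,t_1,x,r,g)$ with $\kappa\to\infty$. The measures $r^{-s}\mu^r$ give $B_\rho$ mass at most $K\rho^s$ for $\rho\ge1/\kappa$, and at least $\rho^s/K$ for $1/\kappa\le\rho\le\kappa$. A subsequence converges vaguely to a measure $\nu$ with $\nu(B_\rho)\asymp\rho^s$ for all $\rho>0$.

We have $f(X,t)=y+w(y,e^t-1)$ at $y=e^{t/2}X$. Since $r\to0$ and $|x|\le1$, the growth bound gives
\[
\frac{f(x+rz,r^2t)-x}{r}\to z+w_\nu(z,t)\qquad\text{locally uniformly on }\R^d\times[\tfrac12,1].
\]
The conditional density of $(X_{r^2t}-x)/r$ is bounded below on compact sets. The failure of \eqref{window} thus makes $w_\nu$ a local $L^2$ limit of functions of $z$ alone, so $w_\nu$ does not depend on $t\in[\frac12,1]$. By Lemma~\ref{rigid}, $\nu$ is a multiple of Lebesgue measure on an affine subspace. This is impossible because $s$ is not an integer, and \eqref{window} follows.

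Now let $\kappa\sqrt{t_1}\le r\le1/(\kappa L)$ and $g=\cN(\cdot,r^2)$. On the window we have $|\cN-g|\le Lt$, and $|f-\cN|^2\ge\frac12|f-g|^2-|\cN-g|^2$. Therefore
\[
\int_{r^2/2}^{r^2}\E|f-\cN|^2\,\frac{dt}{t^2}\ge\frac1{2\kappa}-\frac{L^2r^2}2\ge\frac1{4\kappa}.
\]
There are at least $\log_2(1/(\kappa^4L^2t_1))$ such windows with disjoint interiors, and $|S-S_\theta|\ge|f-\cN|/(2t)$ for $t\le1$. Summing over the windows gives the first bound. The single window with $r=1/(\kappa L)$ gives the second. \qed

\section{Examples}

\noindent\textbf{Comparison of the three models.}
Table~\ref{tab} evaluates Theorem~\ref{exact}. Its second row covers the point clouds and the spiral used in the experiments of \cite{LWB}. The next three rows show that low dimension, integer dimension and a smooth support are each insufficient for CEM. Both parts of the submanifold assumption, the manifold and the density on it, are needed.

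\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\toprule
Data distribution & SGM and DDPM & CEM\\
\midrule
Any density on a cube in $\R^d$ & $0$ & $0$\\
A point cloud, or any density on a planar $C^1$ curve & $1$ & $0$\\
The middle-thirds Cantor measure & $1$ & $1$\\
The four-corner Cantor measure in $\R^2$ (dimension one) & $1$ & $1$\\
A nonatomic law on a circle, singular to arc length & $1$ & $1$\\
Square, spiral and Cantor measure with weights $a,b,c$ & $b+c$ & $c$\\
\bottomrule
\end{tabular}
\caption{The infimum of $\TV(\PP,\PP_\theta)$ over regular networks.}\label{tab}
\end{table}

\noindent\textbf{A finite data set.}
Let $\mu$ be uniform on the left endpoints of the $2^k$ intervals at stage $k$ of the middle-thirds construction, and let $t_1=9^{-k}$. Theorem~\ref{rate} applies with $s=\log2/\log3$ and with $K$ independent of $k$. The score error is at least $c\log(9^k/L^2)-C$, so a bounded error requires $L\gtrsim3^k$. Each of these measures is rectifiable. The Lipschitz constants in Theorem~\ref{exact} therefore cannot be bounded in terms of the dimension, the diameter and the accuracy alone.

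\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{drift}}\label{app:drift}
Use the reversed time $s\in[0,T)$. Put $V_s=\int_0^s|b-b'|^2ds'$ and $I_s=\int_0^s(b-b')\cdot(dX-b\,ds')$, where the stochastic integral is defined under $\frac12(\QQ+\QQ')$. Under $\QQ$ the process $I$ is a continuous local martingale with quadratic variation $V_s$. Under $\QQ'$ the same is true of $I_s+V_s$. On $\{V=\infty\}$, the law of large numbers for local martingales gives $I_s/V_s\to0$ under $\QQ$ and $I_s/V_s\to-1$ under $\QQ'$. This proves (i).

In (ii), Girsanov's theorem gives $d\QQ'/d\QQ=e^{-I_s-V_s/2}$ up to any time $s<T$. The distance up to that time is
\[
\E_\QQ\big(1-e^{-I_s-V_s/2}\big)_+\le\QQ(V_s>\eps)+\E_\QQ\big(|I_s|\,\mathbf 1\{V_s\le\eps\}\big)+\eps/2 .
\]
Stopping when $V_s$ first exceeds $\eps$ bounds the middle term by $\sqrt\eps$. Now let $s\to T$. \qed

\subsection{Distribution on a Lipschitz graph: proof of Lemma~\ref{graph}}\label{app:graph}
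For $n=0$ take $g$ constant. Let $n\ge1$. We compare both the posterior mean and $g$ with the projection onto an approximate tangent plane.

\medskip
\noindent\textbf{Approximate tangent planes.}
Let $\psi\ge0$ be a smooth function of integral $1$, supported in the unit ball of $\R^n$. Put $\psi_r=r^{-n}\psi(\cdot/r)$ and $\varphi_r=\varphi*\psi_r$. For $x=\Gamma(a_0)$ and $r=\sqrt t$, define
\[
Av=(v,\nabla\varphi_r(a_0)v),\qquad
b(v)=\frac{\varphi(a_0+rv)-\varphi(a_0)}r-\nabla\varphi_r(a_0)v,\qquad
\gamma(v)=Av+(0,b(v)).
\]
Then $\Gamma(a_0+rv)=x+r\gamma(v)$ and $|b(v)|\le2\delta_0|v|$. Let $P$ be the projection onto the range of $A$.

As a function of $a_0$, $b(v)$ is obtained from $\varphi$ by the Fourier multiplier
\[
r^{-1}\big(e^{irk\cdot v}-1-irk\cdot v\,\widehat\psi(rk)\big),
\]
whose modulus is at most $Cr^{-1}(1+|v|)^2\min(r^2|k|^2,1)$. Plancherel's theorem gives
\[
\int_0^\infty\!\!\int|b(v)|^2\,da_0\,\frac{dr}r\le C(1+|v|)^4\|\nabla\varphi\|_{L^2}^2 .
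\]
Put $\tilde b(v)=|b(v)|+r(1+|a_0|)|v|$. It follows that, for almost every $a_0$,
\begin{equation}\label{dor}
\int_0^1\Omega(r)\,\frac{dr}r<\infty,\qquad\Omega(r):=\int\tilde b(v)^2(1+|v|)^{-n-5}\,dv .
\end{equation}
Fix such a point $a_0$, and take $r\le1$ small enough that $\tilde b(v)\le3\delta_0|v|$ for all $v$.

\medskip
\noindent\textbf{The posterior mean.}
Let $M(z)=z+w_\sigma(x+rz,r^2)/r$ and $\ell=|Av-Pz|$. Completing the square gives
\[
M(z)-Pz=\frac{\int(\gamma(v)-Pz)\,e^{-\ell^2/2+\Theta}\,dv}{\int e^{-\ell^2/2+\Theta}\,dv},\qquad
\Theta=(z-Av)\cdot(0,b)-\frac{|b|^2}2-r\,a_0\cdot v-\frac{r^2|v|^2}2 .
\]
We have $|\Theta|\le\tilde b\,(1+|z|+3|v|)$ and $|v|\le\ell+|z|$. If $\delta_0$ is small enough, then $|\Theta|\le(1+\ell^2+|z|^2)/100$. The denominator is then at least $ce^{-|z|^2/100}$. Since $\int(Av-Pz)e^{-\ell^2/2}dv=0$, the numerator has modulus at most
\[
\int\big(|b|+\ell|\Theta|\big)e^{|\Theta|-\ell^2/2}\,dv\le Ce^{|z|^2/50}\int\tilde b\,e^{-\ell^2/4}\,dv .
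\]
Let $\xi$ be standard normal in $\R^d$. The Cauchy--Schwarz inequality and the bound $\ell^2+|z|^2\ge|v|^2/2$ give
\begin{equation}\label{post}
\E|M(\xi)-P\xi|^2\le C\int\tilde b(v)^2e^{-|v|^2/8}\,dv\le C\,\Omega(r).
\end{equation}

\medskip
\noindent\textbf{The map $g$.}
Let $\Pi(J)$ be the orthogonal projection onto the graph of a linear map $J$. For $y=(a,a')$ put $\rho=|a'-\varphi(a)|$ and
\[
g(y)=\Gamma(a)+\Pi\big(\nabla\varphi_\rho(a)\big)\,(y-\Gamma(a)),
\]
with $g(y)=y$ when $\rho=0$. Thus the distance to the graph sets the smoothing scale, in place of the time.

The derivatives of $\nabla\varphi_\rho(a)$ in $a$ and $\rho$ are $O(1/\rho)$, while $|y-\Gamma(a)|=\rho$. So $g$ is locally Lipschitz off the graph, with a uniform constant. Also $|g(y)-y'|\le C|y-y'|$ for every $y'$ on the graph. Hence $g$ is Lipschitz on $\R^d$.

Write $y=x+rz$ with $z=(v,v')$, and put $\lambda=\rho/r=|z-\gamma(v)|\le2|z|$. Then
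\[
\frac{g(y)-x}r-Pz=(I-P)\gamma(v)+\big(\Pi(\nabla\varphi_\rho(a))-P\big)(z-\gamma(v)).
\]
The first term has modulus at most $|b(v)|$. Since $\nabla\varphi_\rho(a)-\nabla\varphi_r(a_0)=\nabla(b*\psi_\lambda)(v)$, the second has modulus at most $C\lambda^{-n}\int_{B(v,\lambda)}|b|$. For $|z|\le2^k$, both are bounded by a constant times the Hardy--Littlewood maximal function of $|b|\mathbf 1_{B_{3\cdot2^k}}$ at $v$. The maximal inequality in $L^2(\R^n)$ gives
\[
\int_{B_{2^k}}\Big|\frac{g(x+rz)-x}r-Pz\Big|^2dz\le C2^{k(d-n)}\int_{B_{3\cdot2^k}}|b|^2\,dv\le C2^{k(d+5)}\,\Omega(r).
\]
Summing over $k\ge0$ against the Gaussian density, we get $\E|(g(x+r\xi)-x)/r-P\xi|^2\le C\Omega(r)$. Together with \eqref{post}, this shows that
\[
\E_x|Y_t+w_\sigma(Y_t,t)-g(Y_t)|^2\le C\,t\,\Omega(\sqrt t)
\]
for all small $t$. The lemma now follows from \eqref{dor}. \qed

\begin{thebibliography}{99}\small

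\bibitem{ATT} J. Azzam, X. Tolsa and T. Toro. Characterization of rectifiable measures in terms of $\alpha$-numbers. arXiv:1808.07661, 2018.

\bibitem{BD} N. Brosse and A. S. Dalalyan. Boundary-layer asymptotics for Gaussian-smoothed singular measures. arXiv:2607.04514, 2026.

\bibitem{Camp} S. Campanato. Equazioni ellittiche del II ordine e spazi $\mathcal L^{(2,\lambda)}$. \emph{Ann. Mat. Pura Appl.} 69, 1965.

\bibitem{Chen} S. Chen, S. Chewi, J. Li, Y. Li, A. Salim and A. R. Zhang. Sampling is as easy as learning the score: theory for diffusion models with minimal data assumptions. arXiv:2209.11215, 2022.

\bibitem{Dab} D. D\k{a}browski. Sufficient condition for rectifiability involving Wasserstein distance $W_2$. \emph{J. Geom. Anal.} 31, 2021.

\bibitem{DeB} V. De Bortoli. Convergence of denoising diffusion models under the manifold hypothesis. \emph{Trans. Mach. Learn. Res.}, 2022.

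\bibitem{Dor} J. R. Dorronsoro. A characterization of potential spaces. \emph{Proc. Amer. Math. Soc.} 95, 1985.

\bibitem{Feller} W. Feller. \emph{An Introduction to Probability Theory and Its Applications}, Vol.~II, 2nd ed. Wiley, 1971.

\bibitem{DDPM} J. Ho, A. Jain and P. Abbeel. Denoising diffusion probabilistic models. \emph{NeurIPS}, 2020.

\bibitem{Blind} Z. Kadkhodaie, A.-A. Pooladian, S. Chewi and E. P. Simoncelli. Blind denoising diffusion models and the blessings of dimensionality. arXiv:2602.09639, 2026.

\bibitem{Kim} D. Kim. Analyzing learning-dynamics across loss and prediction choices for diffusion models. arXiv:2611.17967, 2026.

\bibitem{LS} R. S. Liptser and A. N. Shiryaev. \emph{Statistics of Random Processes I}, 2nd ed. Springer, 2001.

\bibitem{LWB} Y. Lu, Z. Wang and G. Bal. Mathematical analysis of singularities in the diffusion model under the submanifold assumption. arXiv:2301.07882, 2023.

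\bibitem{Mattila} P. Mattila. \emph{Geometry of Sets and Measures in Euclidean Spaces}. Cambridge University Press, 1995.

\bibitem{MV} S. Mayboroda and A. Volberg. Boundedness of the square function and rectifiability. arXiv:0906.2664, 2009.

\bibitem{Mu} X. Mu, Z. Shang, Z. Zhou, C. Zhou, Q. Meng, G. Yan and Z. Ma. Score approximation for diffusion models on arbitrary low-dimensional structures. arXiv:2606.19894, 2026.

\bibitem{Pid} J. Pidstrigach. Score-based generative models detect manifolds. \emph{NeurIPS}, 2022.

\bibitem{Preiss} D. Preiss. Geometry of measures in $\R^n$: distribution, rectifiability, and densities. \emph{Ann. of Math.} 125, 1987.

\bibitem{SGM} Y. Song, J. Sohl-Dickstein, D. P. Kingma, A. Kumar, S. Ermon and B. Poole. Score-based generative modeling through stochastic differential equations. \emph{ICLR}, 2021.

\bibitem{TT} X. Tolsa and T. Toro. Rectifiability via a square function and Preiss' theorem. arXiv:1402.2799, 2014.

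\bibitem{Villa} M. Villa. A square function involving the center of mass and rectifiability. arXiv:1910.13747, 2019.

\bibitem{Wan} Z. Wan, Q. Wang, G. Mishne and Y. Wang. Elucidating flow matching ODE dynamics via data geometry and denoisers. \emph{ICML}, 2025.

\bibitem{Zhang} Z. Zhang, K. Huang, T. Zhao, M. Wang and M. Chen. Diffusion model for manifold data: score decomposition, curvature, and statistical complexity. arXiv:2603.20645, 2026.

\end{thebibliography}

\end{document}
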